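\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{thrm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}
\DeclareMathOperator{\sinc}{sinc}

\title{On local synchronization in the Kuramoto-type model with lossy couplings: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a first-order Kuramoto-type model with coupling conductances and nonhomogeneous weights on a connected graph. Ojo, Laib and Lestas used centre manifold theory to show that the synchronization manifold through an equilibrium is locally asymptotically stable, provided that the largest phase difference across an edge and the largest phase shift due to losses add up to less than $\pi/2$. We give a short, self-contained proof of their theorem using only elementary calculus. Stability and convergence to a point both follow from one differential inequality for a sum of logarithms. Under the same assumption, the argument gives an explicit region of attraction and exponential convergence. A two-node example shows that the radius of this region cannot be increased in general.
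\end{abstract}

\section{Introduction}

The Kuramoto model \cite{kuramoto} is a standard description of the slow phase dynamics of a power network. With lossless lines it has an energy function, from which stability can be read off. Line conductances introduce phase shifts of the kind studied in \cite{sakaguchi}. The two ends of a line then influence each other unequally, and the energy argument no longer applies \cite{dorfler}.

Ojo, Laib and Lestas \cite[Theorem 1]{ojo} proved a local stability theorem for the lossy model on an arbitrary connected graph. Their hypothesis is that, at an equilibrium, the largest phase difference across an edge plus the largest phase shift is below $\pi/2$. They identify the Jacobian with a non-symmetric Laplacian, split off its zero eigenvalue, identify a centre manifold, and apply the reduction theorem.

Other routes to this conclusion are available. The spectral route goes back at least to Ermentrout \cite{ermentrout}; see also \cite{djb}. One locates the eigenvalues of the Jacobian, shows that zero is simple, factors out the rotational symmetry, and invokes stability by linearization. A second route treats the oscillators as a consensus system, as in \cite{dorfler}, and appeals to a convergence theorem for such systems. Moreau's theorem \cite{moreau} is proved by trapping estimates that are iterated over growing sets of nodes, and the nonlinear theory in \cite{lin} uses nonsmooth analysis. A third route is the theorem of Angeli and Sontag \cite{angeli}, which rests on strong monotonicity of the flow and on invariance of limit sets. The semicontraction result of \cite{delabays} is also related, but it concerns a uniform phase shift and has a hypothesis involving the algebraic connectivity.

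In this paper we prove the full theorem of \cite{ojo} without any of these tools. Let $x_i$ be the deviation of the $i$th phase from equilibrium, and let $c$ be a level below all the $x_i$. We differentiate
\[
\textstyle\sum_i \log(x_i-c)
\]
once. The derivative is bounded below, so no $x_i$ can reach $c$, and this gives stability. The derivative is large when the lowest $x_i$ is much closer to $c$ than the highest one is. Since the sum is bounded above, that situation cannot persist, and this gives convergence. The proof uses no eigenvalues, linearization, limit sets or derivatives of nonsmooth functions.

The closest earlier argument is Moreau's \cite{moreau}. Like ours, it follows the largest and smallest states, and his theorem could be applied to equation \eqref{consensus} below. Writing sine couplings as state-dependent weights is also standard \cite{jadbabaie}. The use of logarithms is borrowed from Moser's proof of the Harnack inequality \cite{moser} and from the product barriers of population dynamics \cite{hofbauer}, and chaining ratios along a path is familiar from Harnack inequalities on graphs. Our contribution is the short proof obtained by combining these devices, which we have not found in the synchronization or consensus literature.

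Section~\ref{setup} fixes the notation and the model. The results are stated in Section~\ref{main}, an example follows in Section~\ref{example}, and Section~\ref{conclusion} concludes. The proofs are in the appendices.

\section{Preliminaries and Problem Setup}\label{setup}

Phases lie on the circle $\mathbb{T}^1=\mathbb{R}/2\pi\mathbb{Z}$, and a difference of phases is represented in $[-\pi,\pi]$. We write $\mathbf{1}_N$ for the vector of ones and $\|\cdot\|_\infty$ for the maximum norm. We put $\sinc u=(\sin u)/u$, with $\sinc 0=1$.

\subsection{Graph theory}

The graph $\mathcal{G}=(\mathcal{V},\mathcal{E})$ has nodes $\mathcal{V}=\{1,\dots,N\}$, $N\ge2$, and its edges are ordered pairs of nodes. A power line contributes both $(i,j)$ and $(j,i)$. The neighbours of $i$ form the set $\mathcal{N}_i=\{j:(i,j)\in\mathcal{E}\}$. Throughout, $\mathcal{G}$ is connected: from any node there is a path along edges to any other node.

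\subsection{Problem setup}

With $\delta_{ij}=\delta_i-\delta_j$, the model of \cite{ojo} is
\begin{equation}\label{model}
\dot\delta_i=k_{pi}\varpi_i-k_{pi}\sum_{j\in\mathcal{N}_i}\bigl(b_{ij}\sin\delta_{ij}-a_{ij}\cos\delta_{ij}\bigr)
\end{equation}
for $i\in\mathcal{V}$. Here $k_{pi}>0$ is a gain and $\varpi_i\in\mathbb{R}$ is the effective power injection. The weights $a_{ij}=V_iV_jG_{ij}$ and $b_{ij}=V_iV_jB_{ij}$ are formed from positive voltages $V_i$, conductances $G_{ij}$ and susceptances $B_{ij}$. The right-hand side of \eqref{model} is smooth and bounded, so solutions exist for all time.

Define
\[
R_{ij}=\sqrt{a_{ij}^2+b_{ij}^2},\qquad \psi_{ij}=\arctan(G_{ij}/B_{ij}),
\]
and $\psi_{\max}=\max_{(i,j)\in\mathcal{E}}\psi_{ij}$. Since $b_{ij}=R_{ij}\cos\psi_{ij}$ and $a_{ij}=R_{ij}\sin\psi_{ij}$, we have
\begin{equation}\label{sine}
b_{ij}\sin\delta_{ij}-a_{ij}\cos\delta_{ij}=R_{ij}\sin(\delta_{ij}-\psi_{ij}).
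\end{equation}

\section{Main Results}\label{main}

We first name the two sets that appear in the theorem.

\begin{defn}[Synchronization set \cite{dorfler,ojo}]
For $\gamma\ge0$, $\mathcal{C}(\gamma)$ is the set of $\delta\in\mathbb{T}^N$ with $|\delta_{ij}|\le\gamma$ for all $(i,j)\in\mathcal{E}$.
\end{defn}

\begin{defn}[Synchronization manifold]
For an equilibrium $\delta^*$ of \eqref{model}, let
\[
\mathcal{Y}_{\delta^*}=\{\delta^*+\delta_0\mathbf{1}_N:\delta_0\in\mathbb{T}^1\},
\]
and let $d(\delta)=\min_{\eta\in\mathcal{Y}_{\delta^*}}\|\delta-\eta\|_\infty$ be the distance to this set.
\end{defn}

All points of $\mathcal{Y}_{\delta^*}$ are equilibria, and they have the same phase differences. The following is \cite[Theorem 1]{ojo}, with the neighbourhood $\Xi$ made explicit.

\begin{thrm}[Frequency synchronization]\label{thm}
Let $\mathcal{G}$ be connected, and let $\delta^*\in\mathcal{C}(\gamma)$ be an equilibrium of \eqref{model}, where $\gamma\in[0,\pi/2-\psi_{\max})$. Then $\mathcal{Y}_{\delta^*}$ is locally asymptotically stable. More precisely, put
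\[
\rho=\pi/2-\psi_{\max}-\gamma,\qquad \Xi=\{\delta:d(\delta)<\rho\}.
\]
Every solution with $\delta(0)\in\Xi$ satisfies $d(\delta(t))\le d(\delta(0))$ for all $t\ge0$ and converges to some $\delta^\dagger\in\mathcal{Y}_{\delta^*}$.
\end{thrm}

Appendix~\ref{proofthm} contains the whole proof. Since $\delta^\dagger$ is an equilibrium, the frequency deviations $\dot\delta_i(t)$ tend to zero.

\begin{rmk}
The difficulty caused by losses is that the two directions of an edge carry different effective weights. The proof never compares these two weights. It needs only positive upper and lower bounds on each of them.
\end{rmk}

\begin{rmk}
A lossy network may lock at a nonzero frequency deviation $\omega$, so that $\delta^*+\omega t\mathbf{1}_N$ is a solution. Replacing $\varpi_i$ by $\varpi_i-\omega/k_{pi}$ makes $\delta^*$ an equilibrium. If $\delta^*\in\mathcal{C}(\gamma)$ with $\gamma$ as above, Theorem~\ref{thm} therefore applies to $\delta(t)-\omega t\mathbf{1}_N$.
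\end{rmk}

The spectral and centre manifold arguments also yield an exponential rate. This is not part of the statement in \cite{ojo}, but the inequality behind Theorem~\ref{thm} recovers it.

\begin{prop}[Exponential convergence]\label{prop}
Under the assumptions of Theorem~\ref{thm}, for each $r\in(0,\rho)$ there are $C,\lambda>0$ such that every solution with $d(\delta(0))<r$ satisfies
\[
\|\delta(t)-\delta^\dagger\|_\infty\le Ce^{-\lambda t}d(\delta(0)),\qquad t\ge0.
\]
\end{prop}

This is proved in Appendix~\ref{proofprop} and is not needed for Theorem~\ref{thm}.

\section{Example}\label{example}

We show that $\rho$ is the largest radius that can be guaranteed from $\gamma$ and $\psi_{\max}$ alone. Take two nodes joined by a line with $R_{12}=R_{21}=1$ and $\psi_{12}=\psi_{21}=\psi\in(0,\pi/2)$. Fix $\gamma\in[0,\pi/2-\psi)$, and choose $\varpi_1,\varpi_2$ so that $\delta^*=(\gamma,0)$ is an equilibrium. By \eqref{model} and \eqref{sine}, $u=(\delta_{12}-\gamma)/2$ obeys
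\[
\dot u=-\bigl[k_{p1}\cos(\gamma-\psi+u)+k_{p2}\cos(\gamma+\psi+u)\bigr]\sin u.
\]
For any $s\in(\rho,\rho+2\psi)$, the gains
\[
k_{p1}=-\cos(\gamma+\psi+s),\qquad k_{p2}=\cos(\gamma-\psi+s)
\]
are positive and make the bracket vanish at $u=s$. The solution starting at $\delta^*+(s,-s)$ then has $\delta_{12}\equiv\gamma+2s$ modulo $2\pi$. Since $0<s<\pi$, it does not approach $\mathcal{Y}_{\delta^*}$. Its initial distance from $\mathcal{Y}_{\delta^*}$ is at most $s$, and $s$ can be taken arbitrarily close to $\rho$.

\section{Conclusion}\label{conclusion}

We have reduced the stability theorem of \cite{ojo} to one elementary differential inequality. For a connected lossy network with an equilibrium in $\mathcal{C}(\gamma)$, $\gamma<\pi/2-\psi_{\max}$, every solution that starts at distance less than $\pi/2-\psi_{\max}-\gamma$ from the synchronization manifold converges exponentially to one of its points.

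\appendices

\section{Proof of Theorem \ref{thm}}\label{proofthm}

Let $d(\delta(0))<r<\rho$. We may assume that $\delta^*$ is a point of $\mathcal{Y}_{\delta^*}$ nearest to $\delta(0)$. Write $\delta(t)=\delta^*+x(t)$, with $x(t)\in\mathbb{R}^N$ continuous and $\|x(0)\|_\infty=d(\delta(0))$. Let $[0,T)$ be the largest interval on which $\|x\|_\infty<r$, and put
\[
m(t)=\min_i x_i(t),\qquad M(t)=\max_i x_i(t).
\]

Subtract the equilibrium equation from \eqref{model}. Using \eqref{sine} and $\sin(\theta+2u)-\sin\theta=2\cos(\theta+u)\sin u$, we get
\begin{equation}\label{consensus}
\dot x_i=\sum_{j\in\mathcal{N}_i}w_{ij}(t)\,(x_j-x_i),
\end{equation}
where, with $u_{ij}=(x_i-x_j)/2$,
\[
w_{ij}=k_{pi}R_{ij}\cos(\delta^*_{ij}-\psi_{ij}+u_{ij})\sinc u_{ij}.
\]
On $[0,T)$ we have $|u_{ij}|\le r<\pi/2$, and the argument of the cosine has modulus at most $\gamma+\psi_{\max}+r<\pi/2$. Hence there are constants $\alpha,K>0$, the same for all solutions with $d(\delta(0))<r$, such that $w_{ij}\ge\alpha$ on every edge and $\sum_{\mathcal{E}}w_{ij}\le K$.

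\emph{The inequality.} For a constant $c$, and at times $t<T$ with $m(t)>c$, put
\[
y_i=x_i-c>0,\qquad \Phi_c=\sum_i\log y_i .
\]
Choose a path $P$ without repeated nodes from a node where $x_i=m$ to a node where $x_i=M$. Discarding the positive terms off $P$ and using $z\ge\log z$ gives
\[
\sum_{(i,j)\in\mathcal{E}}\frac{y_j}{y_i}\ \ge\sum_{(i,j)\in P}\log\frac{y_j}{y_i}=\log\frac{M-c}{m-c}.
\]
Therefore, by \eqref{consensus},
\begin{equation}\label{key}
\dot\Phi_c=\sum_{(i,j)\in\mathcal{E}}w_{ij}\Bigl(\frac{y_j}{y_i}-1\Bigr)\ge\alpha\log\frac{M-c}{m-c}-K.
\end{equation}

\emph{Stability.} Let $s<T$ and $c<m(s)$. If $m$ reached $c$ at a first time in $(s,T)$, then $\Phi_c$ would tend to $-\infty$ in finite time. This is impossible, because \eqref{key} gives $\dot\Phi_c\ge-K$. As $s$ and $c$ are arbitrary, $m$ is nondecreasing on $[0,T)$. Since $-x$ satisfies \eqref{consensus} with the same weights, $M$ is nonincreasing. Thus $\|x(t)\|_\infty\le\|x(0)\|_\infty<r$ on $[0,T)$. It follows that $T=\infty$ and $d(\delta(t))\le d(\delta(0))$ for all $t\ge0$.

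\emph{Convergence.} By monotonicity, $m\uparrow m_\infty$ and $M\downarrow M_\infty$, with $m_\infty\le M_\infty$. Fix $c<m_\infty$. Then \eqref{key} holds for all large $t$. Its right-hand side has a limit, which cannot be positive because $\Phi_c$ is bounded above. That is,
\[
M_\infty-c\le e^{K/\alpha}(m_\infty-c).
\]
Letting $c\uparrow m_\infty$ gives $M_\infty=m_\infty$. Hence $\delta(t)$ converges to $\delta^\dagger=\delta^*+m_\infty\mathbf{1}_N\in\mathcal{Y}_{\delta^*}$. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop}}\label{proofprop}

Keep the notation of Appendix~\ref{proofthm}. The function $D=M-m$ is nonincreasing. Set
\[
\varepsilon=\tfrac12e^{-1-K/\alpha},\qquad \tau=\frac{N}{\alpha}\log\Bigl(1+\frac1\varepsilon\Bigr).
\]
We claim that $D(s+\tau)\le(1-\varepsilon)D(s)$ for every $s\ge0$.

Suppose this fails for some $s$. Then $D(s)>0$, and we take $c=m(s)-\varepsilon D(s)$. On $[s,s+\tau]$ we have $D>(1-\varepsilon)D(s)$, $m\ge m(s)$ and $M\le M(s)$. Consequently
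\[
M-c>D(s),\qquad 0<m-c<2\varepsilon D(s).
\]
By \eqref{key}, $\dot\Phi_c>\alpha$ on this interval, so $\Phi_c$ increases by more than $\alpha\tau$. But each $y_i$ stays in $[\varepsilon D(s),(1+\varepsilon)D(s)]$, so the increase is at most $N\log(1+1/\varepsilon)=\alpha\tau$. This contradiction proves the claim.

Finally, $m_\infty\in[m(t),M(t)]$ and $D(0)\le2d(\delta(0))$, so
\[
\|\delta(t)-\delta^\dagger\|_\infty\le D(t)\le2(1-\varepsilon)^{\lfloor t/\tau\rfloor}d(\delta(0)).
\]
Take $C=2/(1-\varepsilon)$ and $\lambda=-\tau^{-1}\log(1-\varepsilon)$. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{kuramoto} Y. Kuramoto, \emph{Chemical Oscillations, Waves, and Turbulence}. Springer, 1984.

\bibitem{sakaguchi} H. Sakaguchi and Y. Kuramoto, ``A soluble active rotator model showing phase transitions via mutual entrainment,'' \emph{Prog. Theor. Phys.}, vol. 76, pp. 576--581, 1986.

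\bibitem{dorfler} F. D\"orfler and F. Bullo, ``Synchronization and transient stability in power networks and nonuniform Kuramoto oscillators,'' \emph{SIAM J. Control Optim.}, vol. 50, pp. 1616--1642, 2012.

\bibitem{ojo} Y. Ojo, K. Laib, and I. Lestas, ``On the synchronization of the Kuramoto-type model of oscillators with lossy couplings,'' arXiv:2212.09634, 2022.

\bibitem{ermentrout} G. B. Ermentrout, ``Stable periodic solutions to discrete and continuum arrays of weakly coupled nonlinear oscillators,'' \emph{SIAM J. Appl. Math.}, vol. 52, pp. 1665--1687, 1992.

\bibitem{djb} R. Delabays, S. Jafarpour, and F. Bullo, ``Multistability and anomalies in oscillator models of lossy power grids,'' \emph{Nature Communications}, vol. 13, art. 5238, 2022.

\bibitem{moreau} L. Moreau, ``Stability of continuous-time distributed consensus algorithms,'' arXiv:math/0409010, 2004.

\bibitem{lin} Z. Lin, B. Francis, and M. Maggiore, ``State agreement for continuous-time coupled nonlinear systems,'' \emph{SIAM J. Control Optim.}, vol. 46, pp. 288--307, 2007.

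\bibitem{angeli} D. Angeli and E. D. Sontag, ``A global convergence result for strongly monotone systems with positive translation invariance,'' arXiv:math/0602005, 2006.

\bibitem{delabays} R. Delabays and F. Bullo, ``Semicontraction and synchronization of Kuramoto-Sakaguchi oscillator networks,'' arXiv:2303.10127, 2023.

\bibitem{jadbabaie} A. Jadbabaie, N. Motee, and M. Barahona, ``On the stability of the Kuramoto model of coupled nonlinear oscillators,'' in \emph{Proc. American Control Conference}, 2004; arXiv:math/0504419.

\bibitem{moser} J. Moser, ``A Harnack inequality for parabolic differential equations,'' \emph{Comm. Pure Appl. Math.}, vol. 17, pp. 101--134, 1964.

\bibitem{hofbauer} J. Hofbauer and K. Sigmund, \emph{Evolutionary Games and Population Dynamics}. Cambridge University Press, 1998.

\end{thebibliography}

\end{document}
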